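# Plurality Decisions with Majority Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A group must decide $t$ independent topics, and the complete outcome needs the support of a majority. For binary topics, Fritsch and Wattenhofer proved that such an outcome can always follow the majority opinion on $\lceil (t+1)/2\rceil$ topics, and sometimes on no more. We determine how far this guarantee improves when no voter can be the near-exact opposite of the popular outcome.

First, let every topic have $q\ge3$ options, where $q$ divides $t$, and let a voter support an outcome that matches them on at least $t/q$ topics. We prove that the most popular option can always be chosen on $t/q+\Theta(\sqrt{t/\log t})$ topics, and we construct electorates in which no more is possible. For every $q$ and large $t$, our two bounds on the second term differ by a factor of less than 5.

Second, let the topics be binary, and let every voter share the majority opinion on at least a fixed fraction $\alpha\in(0,1/2)$ of them. Then the optimal guarantee is $t/2+\Theta(\sqrt{t/\log t})$ for even $t$, but only $t/2+O(1)$ for odd $t$.

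## 1 Introduction

How many popular decisions fit into a package that has to pass a final vote? Suppose a council must settle three topics, each with the options Y, A and B. A member accepts a package if it matches their opinion at least as often as a random package would on average, which here means at least once.

$$\begin{matrix}
\mathrm Y&\mathrm Y&\mathrm Y\\
\mathrm Y&\mathrm Y&\mathrm Y\\
\mathrm Y&\mathrm Y&\mathrm Y\\
\mathrm A&\mathrm A&\mathrm A\\
\mathrm A&\mathrm B&\mathrm B\\
\mathrm B&\mathrm A&\mathrm B\\
\mathrm B&\mathrm B&\mathrm A
\end{matrix}$$

*Figure 1: Seven voters (rows) and three topics (columns) with three options each.*

In Figure 1, Y has the most votes on every topic, yet four of the seven voters reject YYY. The package YYA passes, and it keeps two of the three plurality decisions. We ask how many plurality decisions can be kept in the worst case.

For two options, Fritsch and Wattenhofer [6] showed that the answer is the smallest integer above $t/2$, and they named multiple-choice topics as a direction for future work. One might expect the answer for $q$ options to be the smallest integer above $t/q$. We show that it is instead
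$$\frac tq+\Theta\left(\sqrt{\frac tq\cdot\frac{\log q}{\log t}}\right)$$
for every $q\ge 3$ and all large multiples $t$ of $q$. The implied constants are absolute.

The reason is that the worst binary electorates contain voters who want almost exactly the opposite of the all-Y proposal. With three options, a proposal has no opposite. This suggests excluding such voters in the binary model too, by requiring every voter to hold the majority opinion on, say, 1% of the topics. For even $t$, this already raises the guarantee of [6] by order $\sqrt{t/\log t}$, and requiring 49% gives the same order. For odd $t$, even 49% gains at most a constant.

The logarithm arises as follows. We draw a proposal from a lottery whose number of Ys exceeds $t/q$ by order at least $\sqrt{t/N}$. Compared with the averaging argument of [6], this loses an amount of expected support that is exponentially small in $N$. Voters who are exactly at their threshold count as supporters, which gives a gain of order $1/\sqrt t$. Loss and gain balance when $N$ is of order $\log t$. For an odd number of binary topics, no voter is ever exactly at the threshold.

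## 2 Related Work

Anscombe [2] observed that a majority can reject the topic-wise majority outcome. Large average majorities [14] or closely agreeing voters [9] rule this out. The condition we impose on binary voters is much weaker and does not prevent the paradox.

The closest work is [6]. Constantinescu and Wattenhofer [4] proved the same guarantee when indifferent voters abstain. They also showed how to attain it in polynomial time, and that deciding whether one more topic is possible is NP-hard. Baharav, Constantinescu and Wattenhofer [3] treat weighted topics. All three papers concern binary topics, and their guarantees do not go beyond a bare majority of the topics or of their weight. Work on non-binary aggregation, such as [8], asks which constraints admit non-dictatorial rules. We know of no earlier guarantee of our kind for $q\ge3$. Throughout, we use the convention of [6] that an indifferent voter is a supporter, and our lower bound depends on it.

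The symmetric electorates and the averaging in Lemma 4.1 come from [6]. Our lottery modifies their weights $2k-t$ by Gaussian quadrature [12]. Our first construction uses a sign-changing factor times the square of a truncated orthogonal polynomial. This is a standard device in linear programming bounds for codes, for example in [13]. Lemma A.1 is a form of Esseen's expansion for lattice distributions [5].

## 3 Formal Model

There are $n$ voters and $t$ topics with $q\ge2$ options each. Voters and proposals are vectors of $t$ options, and the voters form the rows of the *voter matrix* $V$. On each topic, we fix an option with the most votes and call it Y. An *$l$-voter* has exactly $l$ Ys, and a *$k$-proposal* has exactly $k$ Ys.

A voter *supports* a proposal if they match on at least $t/q$ topics. A proposal is *supported by $V$* if at least half of the voters support it. For $q=2$, this is the model of [6].

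Except in Section 5, we assume that $q$ divides $t$. Then $t/q$ is the unique median of the binomial distribution with parameters $t$ and $1/q$ [7]. The threshold therefore cannot be raised: the electorate containing every vector once would support no proposal at all.

The *alignment* of an $l$-voter is
$$\rho_l=\frac{ql-t}{(q-1)t}\in\left[-\frac1{q-1},\,1\right].$$
Every column contains at least $n/q$ Ys, so the alignments of the voters have a nonnegative sum.

**Definition 3.1.** Let $md_V$ be the largest $k$ such that $V$ supports some $k$-proposal. For $0<a<1$ with $a\le 1/(q-1)$, let $md_t(q,a)$ be the minimum of $md_V$ over all voter matrices, with any number of voters, in which every alignment is at least $-a$.

For $q\ge3$ and $a=1/(q-1)$, all voter matrices are admitted. For $q=2$ and $a=1-2\alpha$, the condition says that every voter has at least $\alpha t$ Ys.

We keep $q$ and $a$ fixed and let $t\to\infty$. Constants in the proofs may depend on $q$ and $a$. We write
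$$\sigma=\frac{\sqrt{(q-1)t}}{q},\qquad z_k=\frac{k-t/q}{\sigma}.$$

## 4 Most Plurality Decisions

### 4.1 Average Votes

Count a supporter's vote as $+1$ and any other vote as $-1$. Let $g_{k,l}$ be the average vote of an $l$-voter over all $k$-proposals. By symmetry, it is the same for all $l$-voters.

**Lemma 4.1.** *The following hold for all $t$, $q$ and $k_0$.*

*(a) Suppose weights $\mu_l\ge0$ satisfy $\sum_l\mu_l\rho_l>0$, and $\sum_l\mu_lg_{k,l}<0$ for all $k\ge k_0$. Then there is a matrix $V$ with $md_V<k_0$ that only contains $l$-voters with $\mu_l>0$. In it, Y is the unique plurality option on every topic.*

*(b) Suppose weights $\nu_k\ge0$ and a number $c\ge0$ satisfy $\sum_{k\ge k_0}\nu_kg_{k,l}>c\rho_l$ whenever $V$ contains an $l$-voter. Then $md_V\ge k_0$.*

*Proof.* (a) The inequalities are strict, so we may take the weights rational. Let the number of $l$-voters be proportional to $\mu_l$, with all vectors containing $l$ Ys occurring equally often. The matrix is invariant under permuting the topics and under permuting the non-Y options of any topic. So in each column Y has frequency above $1/q$, and the other options have equal frequencies. All $k$-proposals receive the same total vote, which is negative for $k\ge k_0$.

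(b) Sum the inequality over the voters. The right side becomes nonnegative, so for some $k\ge k_0$ the $k$-proposals have a positive total vote on average. ∎

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\psi=2\Phi-1$ and $\Gamma[f]=\int f(z)\varphi(z)\,dz$. To an alignment $\rho$ we associate $u=\rho/\sqrt{1-\rho^2}$, with inverse $\rho(u)=u/\sqrt{1+u^2}$. For $\rho=1$, we read $\psi(uz)$ as $\operatorname{sgn}z$. Integration by parts gives
$$\Gamma[z\,\psi(uz)]=\sqrt{2/\pi}\;\rho(u).\tag{1}$$
Since $|x\psi'(x)|\le1$, we also have
$$|\psi(\lambda x)-\psi(x)|\le|\ln\lambda|\qquad(\lambda>0).\tag{2}$$

The next lemma is proved in the Appendix.

**Lemma 4.2.** *Fix $\varepsilon>0$. Let $\rho=\rho_l\ge-a$, $z=z_k\ge0$, $x=uz$ and $\gamma=1-2/q$. The following hold uniformly in $k$ and $l$.*

*(a) If $\rho\le1-\varepsilon$ and $z\le\ln t$, then*
$$g_{k,l}=\psi(x)+\frac{2\varphi(x)}{\sigma\sqrt{1-\rho^2}}\left(\delta-\frac{\gamma(1-\rho)}2x^2+\frac\beta6(x^2-1)\right)+O(t^{-0.9}).$$
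*Here $\beta\in[-2,2]$ does not depend on $k$. For $q\ge3$, $\delta=1/2$. For $q=2$, $\delta=1$ if $k+l+t/2$ is even, and $\delta=0$ otherwise.*

*(b) If $\varepsilon\le|\rho|\le a$, then $g_{k,l}=\psi(x)+O(t^{-1/2})$.*

*(c) If $\rho\ge1/2$ and $1/\ln t\le z\le\ln t$, then $g_{k,l}\ge\psi(x)-O(t^{-1/4})$.*

Let $H_m$ be the monic Hermite polynomials, which are orthogonal with respect to $\Gamma$. We use three classical facts [12].

**(H1)** $H_m$ has $m$ simple zeros. They are symmetric about $0$, lie in $[-2\sqrt m,2\sqrt m]$, and are at least $\pi/\sqrt{m+1}$ apart. For odd $m\ge5$, the smallest positive zero is at most $\pi/\sqrt m$. (The last two claims follow by Sturm comparison, since $y=H_me^{-z^2/4}$ solves $y''+(m+\frac12-\frac{z^2}4)y=0$.)

**(H2)** For $m=2r+1$, the squares of the $r$ positive zeros have sum $mr$ and product $m!!$.

**(H3)** $|H_m(x)|\le2\sqrt{m!}\,e^{x^2/4}$ for real $x$ (Cramér's inequality [1, 22.14.17]).

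### 4.2 Upper Bound

We first construct an electorate that rejects every proposal with many Ys. Since $\psi$ is odd, a voter of alignment $-\rho$ acts approximately like a voter of alignment $\rho$ with negative weight. We can therefore design the electorate with signed weights, provided their total size stays well below $\sqrt t$.

**Theorem 4.3.** *For all sufficiently large multiples $t$ of $q$,*
$$md_t(q,a)\le\frac tq+7\sigma\sqrt{\frac{\ln(5/a)}{\ln t}}.$$

*Proof.* Let $m=2r+1$ be the largest odd integer not exceeding $0.24\ln t/\ln(5/a)$, and put $z_*=\sqrt{10/m}$. As $\sqrt{10/0.24}<7$, it suffices to defeat all $k$-proposals with $z_k\ge z_*$.

*A polynomial.* Let $\xi_1<\dots<\xi_r$ be the positive zeros of $H_m$. Define
$$K(y)=\prod_{i=2}^r\left(1-\frac y{\xi_i^2}\right),\qquad P(y)=(z_*^2-y)K(y)^2=\sum_{j=0}^{m-2}p_jy^j.$$
The polynomial $z(\xi_1^2-z^2)K(z^2)$ is a multiple of $H_m$, so it is orthogonal to $zK(z^2)$. By (H1), $z_*^2-\xi_1^2\ge(10-\pi^2)/m$, and $K(z^2)\ge1/2$ for $|z|\le1/m$. Hence
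$$\Gamma[z^2P(z^2)]=(z_*^2-\xi_1^2)\,\Gamma[z^2K(z^2)^2]=\Omega(m^{-4}).\tag{3}$$

*Signed weights.* Put $U=a/\sqrt{1-a^2}$ and $X=8m/U^2$. Let $\chi$ be the density of $U^2/4$ plus a sum of $m$ independent uniform variables on $[0,2/X]$. It vanishes outside $[U^2/4,U^2/2]$, and $\chi^{(m-2)}$ is Lipschitz. The derivative of each uniform density is a measure of total variation $X$, so $\|\chi^{(j)}\|_1\le X^j$ for $j\le m-1$. For $u>0$, set
$$f=\sum_jp_j\chi^{(j)},\qquad \omega(u)=-\frac{d}{du}\Big(u\,f(u^2/2)\Big),\qquad L(y)=\int\chi(s)e^{-sy}\,ds.$$
Then $\omega$ vanishes outside $[U/\sqrt2,U]$. Integrating by parts, first in $u$ and then in $s=u^2/2$, gives
$$\int\omega(u)\psi(uz)\,du=\sqrt{\tfrac2\pi}\,z\int f(s)e^{-sz^2}ds=\sqrt{\tfrac2\pi}\,z\,P(z^2)L(z^2).\tag{4}$$
This is nonpositive for $z\ge z_*$.

The function $L$ is decreasing. Moreover, $P\ge0$ to the left of $z_*^2$ and $P\le0$ to the right of it. Thus $P(y)L(y)\ge P(y)L(z_*^2)$ for all $y\ge0$. Since $L(z_*^2)\to1$, equations (1), (4) and (3) yield
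$$\int\omega(u)\rho(u)\,du=\Gamma[z^2P(z^2)L(z^2)]=\Omega(m^{-4}).\tag{5}$$

*Total weight.* We use (H2), the inequality of arithmetic and geometric means, $m!!\ge(2r/e)^r$ and $X+m\le8m/a^2$. They give
$$\prod_{i=1}^r\left(1+\frac X{\xi_i^2}\right)\le\frac{(X+m)^r}{m!!}\le\sqrt e\left(\frac{8e}{a^2}\right)^r.$$
The sum $\sum_j|p_j|X^j$ is at most $z_*^2+X$ times the square of this product. As $8e<25$,
$$\|\omega\|_1=O(\|f\|_1+\|f'\|_1)=O\big(m^2(5/a)^{2m}\big)=O(t^{0.48}\ln^2t).\tag{6}$$

*The electorate.* Place weight $|\omega(u)|\,du$ at alignment $\operatorname{sgn}(\omega(u))\,\rho(u)$, and an additional weight $t^{-0.01}$ at alignment $-a$. Round every alignment towards zero to the nearest $\rho_l$, and let $\mu_l$ be the resulting weights. All alignments used lie in $[-a,a]$ and are bounded away from zero. Rounding changes $\rho$ by $O(1/t)$. By (2), it changes $\psi(uz)$ by $O(1/t)$, uniformly in $z$.

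By (5) and (6),
$$\sum_l\mu_l\rho_l\ge\Omega(\ln^{-4}t)-t^{-0.01}-O(t^{-0.52}\ln^2t)>0.$$
For $z_k\ge z_*$, Lemma 4.2(b), (4) and (6) give
$$\sum_l\mu_lg_{k,l}\le-t^{-0.01}\psi(Uz_*)+O(t^{-0.02}\ln^2t)<0,$$
because $\psi(Uz_*)=\Omega(1/\sqrt{\ln t})$. Lemma 4.1(a) completes the proof. ∎

### 4.3 Lower Bound

Equation (1) is the Gaussian form of the identity behind the guarantee in [6]. If proposals are weighted in proportion to their excess of Ys, then each voter's expected vote is proportional to their alignment. We look for similar weights that avoid proposals with a small excess.

Let $N\ge2$ be even, and let $Q[f]=\sum_iw_if(\zeta_i)$ be the Gauss quadrature rule on the zeros $\zeta_i$ of $H_N$. Its weights are positive and symmetric, and $Q$ agrees with $\Gamma$ on polynomials of degree below $2N$ [12]. Define the odd function
$$\Delta(u)=(Q-\Gamma)[z\,\psi(uz)].$$
The following lemma shows that replacing $\Gamma$ by $Q$ can only help with voters of positive alignment. It costs very little with voters of alignment in $[-a,0]$.

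**Lemma 4.4.** *For $u>0$, we have $0\le\Delta(u)\le6u\,\rho(u)^{2N-2}$. Furthermore, for each $u_1\ge1$ there is a $c>0$, independent of $N$, such that $\Delta(u)\ge cN^{-1/2}e^{-2N/u_1^2}$ for all $u\in[u_1+1,\infty]$.*

*Proof.* Differentiation in $u$ verifies
$$z\,\psi(uz)=\sqrt{\tfrac2\pi}\left(\frac{1-e^{-u^2z^2/2}}u+\int_0^u\frac{1-e^{-v^2z^2/2}}{v^2}\,dv\right).$$
With $E(v)=(\Gamma-Q)[e^{-v^2z^2/2}]$, we obtain
$$\Delta(u)=\sqrt{\tfrac2\pi}\left(\frac{E(u)}u+\int_0^u\frac{E(v)}{v^2}\,dv\right).$$
It suffices to prove
$$\frac1{4\sqrt{N(2+v^2)}}\left(\frac{v^2}{2+v^2}\right)^N\le E(v)\le3\rho(v)^{2N}.\tag{7}$$
Indeed, the first claim then follows from $\rho(v)^{2N}\le v^2\rho(u)^{2N-2}$ for $v\le u$. The second follows by keeping only the integral over $[u_1,u_1+1]$.

Let $F(y)=e^{sy}$ with $s$ real, so that $F^{(N)}\ge0$. Consider the polynomial of degree below $N$ that matches $F$ and $F'$ at the $N/2$ points $\zeta_i^2$. By the remainder formula for Hermite interpolation, it lies below $F$. Therefore
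$$Q[F(z^2)]\le\int F(z^2)\,d\eta\tag{8}$$
for every nonnegative measure $\eta$ whose moments of degree below $2N$ are the Gaussian ones.

In particular, $Q[e^{z^2/4}]\le\Gamma[e^{z^2/4}]=\sqrt2$. So the analytic function $s\mapsto(\Gamma-Q)[e^{-sz^2}]$ is bounded by 3 on the half-plane $\operatorname{Re}s>-1/4$. It vanishes to order at least $N$ at $s=0$. The map $s\mapsto2s/(1+2s)$ takes this half-plane onto the unit disc, so the Schwarz lemma bounds the function by $3|2s/(1+2s)|^N$. Setting $s=v^2/2$ proves the right side of (7).

For the left side, let $\eta$ have the density
$$\varphi(z)\left(1-\frac{H_{2N}(\sqrt2z)\,e^{-z^2/2}}{2\sqrt{(2N)!}}\right).$$
It is nonnegative by (H3) and has the required moments by orthogonality. For $b\ge0$, the generating function of the Hermite polynomials gives
$$\Gamma[H_{2N}(z)e^{-bz^2/2}]=\frac{(2N-1)!!}{\sqrt{1+b}}\left(\frac{-b}{1+b}\right)^N.$$
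Apply (8) to $F(y)=e^{-v^2y/2}$, substitute $z\mapsto z/\sqrt2$, and take $b=v^2/2$. Since $N$ is even,
$$E(v)\ge\frac{(2N-1)!!}{2\sqrt{(2N)!}}\cdot\frac1{\sqrt{2+v^2}}\left(\frac{v^2}{2+v^2}\right)^N.$$
Finally, $((2N-1)!!)^2/(2N)!=4^{-N}\binom{2N}N\ge1/(4N)$. ∎

We can now prove the matching guarantee.

**Theorem 4.5.** *For all sufficiently large multiples $t$ of $q$,*
$$md_t(q,a)\ge\frac tq+3\sigma\sqrt{\frac{\ln(1/a)}{\ln t}}.$$

*Proof.* Let $N$ be the smallest even integer that is at least $0.26\ln t/\ln(1/a)$. Then $a^{2N}\le t^{-0.52}$.

For each positive node $\zeta_i$, define a random integer $k_i$ as follows. Choose a parity by a fair coin. Then round $t/q+\sigma\zeta_i$ up or down to an integer of that parity, preserving the expectation. Thus $\mathbb Ez_{k_i}=\zeta_i$ and $|z_{k_i}-\zeta_i|\le2/\sigma$. For every $q$ and $l$, the number $\delta$ of Lemma 4.2 has expectation $1/2$.

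By (H1), $\pi/(2\sqrt{N+1})\le\zeta_i\le2\sqrt N$. Hence $1/\ln t\le z_{k_i}\le\ln t$ for large $t$. Since $\pi/(2\sqrt{0.26})>3$, every possible value of $k_i$ exceeds the bound in the theorem. Put
$$G_l=\sum_{\zeta_i>0}2w_i\zeta_i\,\mathbb Eg_{k_i,l}.$$
The weights in this sum add up to $Q[|z|]\le Q[z^2]^{1/2}=1$. By Lemma 4.1(b), it is enough to show that
$$G_l\ge\sqrt{2/\pi}\,\rho+\Omega(t^{-1/2})\qquad\text{uniformly for }\rho=\rho_l\ge-a.\tag{9}$$

Since $N=O(\ln t)$, Lemma 4.4 provides a constant $u_1\ge1$ such that $\Delta(u)\ge t^{-1/5}$ for $u\ge u_1+1$ and large $t$. For such $u$, Lemma 4.2(c), (2) and (1) give
$$G_l\ge Q[z\,\psi(uz)]-O(t^{-1/4})\ge\sqrt{2/\pi}\,\rho+t^{-1/5}-O(t^{-1/4}),$$
which proves (9).

Now let $-a\le\rho\le\rho(u_1+1)$. We apply Lemma 4.2(a). The rounding is unbiased and $u$ is bounded, so by Taylor's theorem the rounding contributes an error of $O(1/t)$. Therefore
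$$G_l=\sqrt{2/\pi}\,\rho+\Delta(u)+\frac{2\,Q[B]}{\sigma\sqrt{1-\rho^2}}+O(t^{-0.9}),\tag{10}$$
where
$$B(z)=|z|\,\varphi(uz)\left(\frac12-\frac{\gamma(1-\rho)}2u^2z^2+\frac\beta6(u^2z^2-1)\right).$$
By Lemma 4.4 and oddness, $\Delta(u)\ge-O(a^{2N})\ge-O(t^{-0.52})$. It remains to bound $Q[B]$ from below by a positive constant.

As $N\to\infty$, all moments of $Q$ converge to those of $\Gamma$. So $Q$ converges to $\Gamma$ weakly and, having bounded second moments, also in the Wasserstein-1 distance. The functions $B$ have a common Lipschitz constant, so $Q[B]=\Gamma[B]+o(1)$ uniformly. Direct integration gives
$$\Gamma[|z|\varphi(uz)]=\frac{1-\rho^2}\pi,\qquad\Gamma[|z|\varphi(uz)u^2z^2]=2\rho^2\,\frac{1-\rho^2}\pi.$$
Consequently,
$$\Gamma[B]=\frac{1-\rho^2}\pi\left(\frac12-\gamma\rho^2(1-\rho)+\frac\beta6(2\rho^2-1)\right).$$
The last term in the bracket is at least $-1/3$. The quantity $\gamma\rho^2(1-\rho)$ is at most $4/27$ for $\rho\ge0$. For $-1/(q-1)\le\rho\le0$, it is at most $(q-2)/(q-1)^3\le1/8$. So the bracket is at least $\frac12-\frac13-\frac4{27}=\frac1{54}$. As $1-\rho^2$ is bounded away from zero, (10) implies (9). ∎

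The proof also finds the proposal. Choose $i$ with probability proportional to $w_i\zeta_i$ among the positive nodes, and then choose a uniformly random $k_i$-proposal. By (9), it is supported with probability $\Omega(t^{-1/2})$. This lottery only needs to know the plurality options.

Taking $a=1/(q-1)$ and $a=1-2\alpha$ in the two theorems gives our main results.

**Corollary 4.6.** *(a) Let $q\ge3$. For all sufficiently large multiples $t$ of $q$, the minimum over all voter matrices satisfies*
$$\frac3q\sqrt{\frac{(q-1)\,t\,\ln(q-1)}{\ln t}}\;\le\;\min_Vmd_V-\frac tq\;\le\;\frac7q\sqrt{\frac{(q-1)\,t\,\ln(5q-5)}{\ln t}}.$$
*(b) Let $0<\alpha<1/2$. For even $t$, we have $md_t(2,1-2\alpha)=t/2+\Theta_\alpha(\sqrt{t/\log t})$.*

## 5 An Odd Number of Binary Topics

For odd $t$, two opposite binary voters cancel exactly on every proposal. Signed weights can then be used without any limit on their size, and the improvement disappears.

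**Theorem 5.1.** *For every $0<a<1$ there is a constant $C$ such that, for all odd $t$,*
$$\frac{t+1}2\le md_t(2,a)\le\frac t2+C.$$

*Proof.* The lower bound is the theorem of [6]. For the upper bound, we may assume that $t$ is large. Write Y as $+1$ and the other option as $-1$, and let $S(p)=\sum_ip_i$. Expectations and norms refer to the uniform distribution on $\{\pm1\}^t$.

Choose a constant $0<\varepsilon\le1/12$ so small that $d=\lfloor\varepsilon t\rfloor$ satisfies
$$\Lambda:=\sum_{j\le6d}\binom tj\le e^{a^2t/10}.$$
We first prescribe the total vote $h(p)$ as a polynomial in $S$, and then find voters who produce it.

*The total vote.* The Krawtchouk polynomials $K_j=\binom tj^{-1/2}\sum_{|T|=j}\prod_{i\in T}p_i$ are orthonormal. They satisfy
$$SK_j=b_{j+1}K_{j+1}+b_jK_{j-1},\qquad b_j=\sqrt{j(t-j+1)}.$$
In particular, $K_j$ is a polynomial in $S$ of degree $j$ and of the same parity as $j$. Let
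$$c_j=\max(0,\,d-|j-2d|),\qquad R_0=\sum_{j\text{ odd}}(-1)^{(j-1)/2}c_jK_j.$$
Then $\|R_0\|_2^2=\Omega(d^3)$. The coefficient of $K_j$ in $SR_0$ vanishes unless $j$ is even and $d\le j\le3d$. In that case, its absolute value is
$$|b_jc_{j-1}-b_{j+1}c_{j+1}|\le2b_j+d\,|b_{j+1}-b_j|=O(\sqrt{dt}),$$
since $|b_{j+1}^2-b_j^2|\le t$ and $b_j\ge\sqrt{dt/2}$. Hence $R=R_0/\|R_0\|_2$ satisfies $\|SR\|_2^2=O(t/d)=O(1)$. Put
$$D=\sqrt{\|SR\|_2^2+2},\qquad h=(D^2-S^2)\frac{R^2}S-\frac St.$$
Then $D=O(1)$, and $h$ is an odd polynomial in $S$ of degree at most $6d$. Moreover,
$$\mathbb E[Sh]=1,\qquad h(p)\le-1/t\quad\text{whenever }S(p)\ge D.\tag{11}$$
By Cauchy–Schwarz, $R^2\le\sum_{j\le3d}K_j^2\le\Lambda$ pointwise. Thus $\|h\|_2=O(t^2\Lambda)$.

*The voters.* For $|T|=j$ odd, the Fourier coefficient $M_T$ of $\operatorname{sgn}S$ satisfies [10, Theorem 5.19]
$$|M_T|=\frac{\binom{(t-1)/2}{(j-1)/2}}{\binom{t-1}{j-1}}\cdot2^{1-t}\binom{t-1}{(t-1)/2}\ge\frac1{t\binom tj}.$$
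Let $h_T$ denote the Fourier coefficients of $h$, and define
$$W(v)=\sum_{|T|\le6d,\ |T|\text{ odd}}\frac{h_T}{M_T}\prod_{i\in T}v_i.$$
This function is odd, depends only on $S(v)$, and has norm $\|W\|_2=O(t^3\Lambda^2)$. We have $h_{\{1\}}=1/t$ by (11), and $0<M_{\{1\}}\le1$. Therefore
$$\mathbb E_v[W(v)\operatorname{sgn}\langle v,p\rangle]=h(p),\qquad\mathbb E_v\left[W(v)\frac{S(v)}t\right]=\frac{h_{\{1\}}}{M_{\{1\}}}\ge\frac1t.\tag{12}$$

Let $W'$ equal $W$ where $|S(v)|\le at$, and zero elsewhere. By the Cauchy–Schwarz and Hoeffding inequalities,
$$\mathbb E|W-W'|=O(t^3\Lambda^2e^{-a^2t/4})=o(1/t).$$
So replacing $W$ by $W'$ changes both expectations in (12) by $o(1/t)$. Replacing $W'$ by $2\max(W',0)$ does not change them, because $W'$, $S$ and $\operatorname{sgn}\langle\cdot,p\rangle$ are odd.

We have obtained nonnegative symmetric weights on voters with alignment in $[-a,a]$. Their total alignment is positive. By (11), their total vote is negative whenever $S(p)\ge D$. Lemma 4.1(a) gives $md_t(2,a)<(t+D)/2$. ∎

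## 6 Conclusion

With three or more options, majority support is always compatible with a surplus of order $\sqrt{t/\log t}$ plurality decisions over $t/q$, and in general with no more. The same holds for an even number of binary topics once voters who reject nearly every majority opinion are excluded. For an odd number of binary topics, excluding them gains at most a constant.

Several questions remain. We have not determined the leading constant in Corollary 4.6, nor the behavior when $q$ grows with $t$. The electorate in Theorem 5.1 is very large, and it would be interesting to know whether the difference between even and odd $t$ persists with polynomially many voters.

## A Appendix

**Lemma A.1.** *Fix $c>0$. Let $X$ be a sum of at most $t$ independent random variables with values in $\{0,1,2\}$. Suppose that $X$ has variance $\tau^2\ge ct$ and third cumulant $\kappa$, and that $|\mathbb Ee^{i\theta X}|\le e^{-ct\theta^2}$ for $|\theta|\le\pi$. Then, uniformly over integers $j$ and with $\tilde x=(\mathbb EX-j+\frac12)/\tau$,*
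$$2\Pr[X\ge j]-1=\psi(\tilde x)+\frac\kappa{3\tau^3}(\tilde x^2-1)\varphi(\tilde x)+O(1/t).$$

*Proof.* For $y\in\mathbb Z+\frac12$, the Dirichlet kernel gives $\operatorname{sgn}y=\frac1\pi\int_0^\pi\frac{\sin\theta y}{\sin(\theta/2)}d\theta$. If $F$ is the characteristic function of $X-\mathbb EX$, the left side thus equals
$$\frac1\pi\int_0^\pi\frac{\operatorname{Im}\big(e^{i\theta\tau\tilde x}F(\theta)\big)}{\sin(\theta/2)}\,d\theta.$$
The range $\theta>t^{-1/3}$ contributes $o(1/t)$. On the remaining range, $1/\sin(\theta/2)=2/\theta+O(\theta)$. Expanding the logarithm of each factor of $F$ gives
$$F(\theta)=e^{-\tau^2\theta^2/2}\left(1-\frac{i\kappa\theta^3}6+O(t\theta^4+t^2\theta^6)\right).$$
The errors contribute $O\big(\int_0^\infty e^{-ct\theta^2/2}(\theta+t\theta^3+t^2\theta^5)\,d\theta\big)=O(1/t)$. Extending the main term to infinity, at a cost of $o(1/t)$, leaves
$$\frac2\pi\int_0^\infty e^{-y^2/2}\left(\frac{\sin\tilde xy}y-\frac\kappa{6\tau^3}y^2\cos\tilde xy\right)dy,$$
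which is the claimed expression. ∎

*Proof of Lemma 4.2.* Fix an $l$-voter and draw a uniformly random $k$-proposal. Let $J$ be the number of topics on which neither has Y. On each of these topics, they match independently with probability $b=1/(q-1)$. Both have Y on $l+k-t+J$ topics. So the number of matches is
$$M=l+k-t+J+\operatorname{Bin}(J,b).$$
The variable $J$ is hypergeometric, and hence distributed as a sum of at most $t$ independent Bernoulli variables [11]. Thus $M-(l+k-t)$ is a sum of at most $t$ independent variables with values in $\{0,1,2\}$. In particular, the variance $\tau^2$ and third cumulant $\kappa$ of $M$ satisfy $|\kappa|\le2\tau^2$.

*Moments.* Put $y=\rho_k=z/(q\sigma)$ and
$$A=1-\frac lt=\frac{(q-1)(1-\rho)}q,\qquad A'=1-\frac kt=\frac{(q-1)(1-y)}q.$$
The first three cumulants of $J$ are
$$J_1=tAA',\qquad J_2=\frac t{t-1}J_1(1-A)(1-A'),\qquad J_3=\frac t{t-2}J_2(1-2A)(1-2A').$$
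It follows that
$$\begin{aligned}
\mathbb EM&=l+k-t+(1+b)J_1=t/q+\rho\sigma z,\\
\tau^2&=(1+b)^2J_2+b(1-b)J_1\\
&=(1+O(1/t))\,\sigma^2(1-\rho)(1-y)\big(1+\rho+y+(q-1)\rho y\big),\\
\kappa&=(1+b)^3J_3+3b(1-b^2)J_2+b(1-b)(1-2b)J_1.
\end{aligned}$$
For $\rho\ge-a$ and $0\le z\le\ln t$, this gives
$$\tau^2=\sigma^2(1-\rho^2)\left(1+\frac{\gamma\rho z}{\sigma(1+\rho)}+O\Big(\frac{\ln^2t}t\Big)\right).\tag{13}$$

*(a)* Here $\tau^2$ and $J_1$ are of order $t$. For $q\ge3$, put $\lambda=|1-b+be^{i\theta}|\le1-2b(1-b)\sin^2(\theta/2)$. Then
$$|\mathbb Ee^{i\theta M}|\le\mathbb E\lambda^J\le e^{-(1-\lambda)J_1},$$
so Lemma A.1 applies to $M-(l+k-t)$.

For $q=2$, we have $M=l+k-t+2J$ and $|\mathbb Ee^{i\theta J}|\le e^{-2J_2\sin^2(\theta/2)}$. We apply Lemma A.1 to $J$ with $j=\lceil(3t/2-l-k)/2\rceil$. The ratio $\kappa/\tau^3$ is unchanged by scaling.

In both cases,
$$g_{k,l}=\psi(\tilde x)+\frac\kappa{3\tau^3}(\tilde x^2-1)\varphi(\tilde x)+O(1/t),\qquad\tilde x=\frac{\rho\sigma z+\delta}\tau.$$
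By (13) and $\rho^2z^2=(1-\rho^2)x^2$,
$$\tilde x=x+\frac{\delta-\gamma(1-\rho)x^2/2}{\sigma\sqrt{1-\rho^2}}+O(t^{-0.9}).$$
Let $\beta$ be the value of $\kappa/\tau^2$ at $k=t/q$. Up to $O(1/t)$, both $\kappa/t$ and $\tau^2/t$ are fixed polynomials in $A$ and $A'$. Hence $\kappa/\tau^2=\beta+O(t^{-1/2}\ln t)$. Expanding around $x$ proves (a).

*(b)* For $z\le\ln t$, this follows from (a). For $z>\ln t$, Hoeffding's inequality shows that $g_{k,l}$ is within $e^{-\Omega(\ln^2t)}$ of $\operatorname{sgn}\rho$. The same is true of $\psi(x)$.

*(c)* If $1-\rho\le t^{-1/2}$, Chebyshev's inequality and (13) give
$$\Pr[M<t/q]\le\frac{\tau^2}{(\rho\sigma z)^2}=O(t^{-1/2}\ln^2t).$$
Otherwise $\tau=\Omega(t^{1/4})$, and the Berry–Esseen theorem gives $g_{k,l}=\psi(\rho\sigma z/\tau)+O(t^{-1/4})$. By (13) and (2), $\psi(\rho\sigma z/\tau)=\psi(x)+O(t^{-1/2}\ln t)$. ∎
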